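# SIZE AND BIAS OF ROBUST ESTIMATORS ON STATIONARY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

A sequence of estimators that is robust in the $\bar\rho$ sense of Papantoni-Kazakos and Gray need not converge to a constant. We ask over how many values it can be spread, and at what cost in stability. Let the nominal process be i.i.d. on a finite alphabet with entropy $h>0$, and let the $n$th estimator be asymptotically uniform on $M_n\ge2$ values. Its bias is the largest asymptotic change of its distribution, in total variation, under stationary contamination of $\bar\rho$ size $\delta$. The best attainable order of the bias is $\delta$ if $M_n/n$ is bounded. It is $\delta^{1/2}$ if $M_n/n$ is unbounded and $\limsup n^{-1}\log M_n<h$. In the remaining case no sequence is robust. When $M_n\to\infty$ and $M_n=o(n)$, the optimal bias curve is found exactly.

## 1. Introduction.

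Papantoni-Kazakos and Gray (1979) carried the qualitative robustness of Hampel (1971) over to dependent data. They call estimators $\{S_n\}$ robust at a process $\mu$ if stationary processes near $\mu$ in the $\bar\rho$ distance give $S_n$ nearly the same distribution, uniformly in $n$. The estimators may be arbitrary functions of the ordered sample, with values in any Polish space. Their sufficient condition for robustness, however, forces $S_n$ to converge to a constant. Later theorems of Hampel's type and their converses likewise centre on consistency, or on stability of the value of the estimate (Boente, Fraiman and Yohai (1987), Cuevas (1988), Mizera (2010), Zähle (2015)).

The definition itself asks only for a stable distribution. This is what one wants of a pivot, a $p$-value, or a random seed computed from the data. It is therefore natural to ask: *how many equally likely values can a robust estimator take, and how does its stability depend on that number?*

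The question is peculiar to this definition. If $\mu$ is i.i.d. and the contamination need not be stationary, then changing a vanishing fraction of the sample forces any event of fixed positive probability, and not even one fair bit is stable. A stationary contamination is weaker because it does not know where the sample begins.

We answer the question for nonconstant i.i.d. $\mu$ on a finite alphabet and a discrete parameter space. Suppose $S_n$ is asymptotically uniform on $M_n\ge2$ values, and let $b(\delta)$ be its asymptotic bias over the $\bar\rho$ ball of radius $\delta$. There are exactly three cases (Theorem 5.2). If $M_n=O(n)$, the best order of $b(\delta)$ is $\delta$. As soon as $M_n/n$ is unbounded, the best order is $\delta^{1/2}$, and it remains so at every exponential rate below the entropy. From the entropy on, $b(\delta)=1$ for all $\delta>0$. Thus a finite contamination sensitivity, in the spirit of He and Simpson (1993), is possible for $\log_2n+O(1)$ bits and no more.

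The square root lower bound does not need uniformity: it holds for any sequence whose distributions are not concentrated on $O(n)$ values. The square root upper bound and the breakdown at the entropy hold at every ergodic finite alphabet process of positive entropy.

The closest earlier work concerns random number generation. Without contamination, every rate below the entropy is attainable (Vembu and Verdú (1995)). For refinements and for unknown sources see Hayashi (2008), Seroussi and Weinberger (2014) and Garivier (2026). Santha and Vazirani (1986) showed that no nearly fair bit can be extracted from a slightly biased adversarial source, and the usual remedy is an independent seed (Nisan and Zuckerman (1996)). In our problem the position of the sample acts as a seed of about $\log_2 n$ bits. We borrow the use of a random test set from the lower bounds for samplers and extractors (Canetti, Even and Goldreich (1995), Radhakrishnan and Ta-Shma (2000)). Combined with concentration of measure, those bounds yield a bias only of order $\delta$, and so do not separate our first two cases. We know of no earlier result that does.

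## 2. Preliminaries.

Let $\Omega$ be an alphabet of $q\ge2$ letters with the discrete metric $\rho$. Thus $\rho_n$ is the fraction of places at which two $n$-tuples differ. For $y\in\Omega^{\mathbb Z}$ write $y_i^m=(y_i,\dots,y_{i+m-1})$ and $y^m=y_0^m$. The integers are called *sites*. A word has *period* $s$ if its letters at distance $s$ agree. At most $pq^p$ words of a given length have a period $\le p$. Logarithms are natural. For $0<t\le 1$, a $\rho_m$ ball of radius $t$ has at most $e^{mr(t)}$ points, where $r(t)=t\log(eq/t)$.

For stationary $\mu$ and $\nu$, the distance $\bar\rho(\mu,\nu)$ is the minimum of $P(X_0\ne Y_0)$ over stationary pair processes $(X,Y)$ with coordinates $\mu$ and $\nu$. Let $h(\mu)$ be the entropy rate. For i.i.d. $\mu$ put $\delta_*=1-\max_a\mu^1(a)$.

Estimators are maps $S_n:\Omega^n\to\Lambda=\{0,1,2,\dots\}$. We give $\Lambda$ the discrete metric, so that the Prohorov distance is the total variation distance $\|P-P'\|=\sup_B|P(B)-P'(B)|$. Let $M_n\ge2$ be integers, and let $U_n$ be the uniform distribution on $\{0,\dots,M_n-1\}$.

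**DEFINITION.** (i) The sequence $\{S_n\}$ has *size* $\{M_n\}$ at $\mu$ if $\|\mu^nS_n^{-1}-U_n\|\to0$.

(ii) Its *bias* at $\mu$ is $b(\delta)=\limsup_n b_n(\delta)$, $0\le\delta\le1$, where
$$b_n(\delta)=\sup\{\|\nu^nS_n^{-1}-\mu^nS_n^{-1}\|:\ \nu\text{ stationary},\ \bar\rho(\mu,\nu)\le\delta\}.$$

Since $b_n(\delta)\le n\delta$, the sequence is robust at $\mu$ for the class of stationary processes if and only if $b(\delta)\to0$ as $\delta\to0$.

Our upper bounds will take the form
$$\nu^nS_n^{-1}(B)\le U_n(B)+\varphi(\delta)+o(1),\tag{2.1}$$
uniformly in $B\subset\Lambda$ and in stationary $\nu$ with $\bar\rho(\mu,\nu)\le\delta$, where $\varphi(0)=0$. This implies both that the size is $\{M_n\}$ and that $b\le\varphi$. It is enough to construct $S_n$ for large $n$. Constants denoted by $C$ do not depend on $n$, $\delta$, $\nu$ or $B$.

Besides the Shannon–McMillan theorem and the inequalities of Chernoff, Hoeffding and McDiarmid, we use the following facts. In (i) and (ii), $\mu$ is i.i.d.

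(i) (Marton (1996).) If $\mu^N(G)>0$, then $\mu^N$ and $\mu^N(\cdot\mid G)$ have a coupling with $E\rho_N\le\{-\log\mu^N(G)/(2N)\}^{1/2}$.

(ii) A *$\delta$-resampling* of a word replaces each letter independently, with probability $\delta$, by a fresh draw from $\mu^1$. Let $Y,Y'$ be conditionally independent $\delta$-resamplings of $X\sim\mu^N$. There is a $c_1\in(0,1)$, depending only on $\mu^1$, such that
$$P(Y\in G,\ Y'\in G)\le\mu^N(G)^{1+c_1\delta},\qquad\text{all }G\subset\Omega^N.$$
This is a form of hypercontractivity; see the Appendix.

(iii) (Talagrand (1993).) Let $\phi_z$ be independent fair signs. Let the vectors $t_1,\dots,t_J$ have entries in $[-1,1]$ and mutual Euclidean distances at least $d$. Then, for an absolute constant $c_0>0$,
$$E\max_a\textstyle\sum_z\phi_zt_a(z)\ge c_0\min\{d(\log J)^{1/2},\,d^2\}.$$

(iv) (Ledoux and Talagrand (1991), Chapter 4.) If the real functions $\psi_z$ are 1-Lipschitz and vanish at 0, then for any vectors $t_1,\dots,t_J$,
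$$E\max_a\textstyle\sum_z\phi_z\psi_z(t_a(z))\le E\max_a\sum_z\phi_zt_a(z).$$

The next lemma says that driving the sample into a small set has a linear cost.

**LEMMA 2.1.** *Let $\mu$ be ergodic, let $m=m_n\to\infty$, and let $\mathcal H_n\subset\Omega^m$ have at most $e^{am+o(m)}$ elements, where $0\le a<h(\mu)$. Then*
$$\nu^m(\mathcal H_n)\le C\bar\rho(\mu,\nu)+o(1)$$
*uniformly in stationary $\nu$. If $\mu$ is i.i.d. and $a=0$, one may take $C=1/\delta_*$.*

**PROOF.** Choose $t>0$ with $a+r(t)<h(\mu)$. By the Shannon–McMillan theorem, the $t$-neighborhood of $\mathcal H_n$ has $\mu^m$-probability $o(1)$. For an optimal pair process, $P(\rho_m(X^m,Y^m)>t)\le\bar\rho(\mu,\nu)/t$. This proves the first claim. In the second case, Hoeffding's inequality bounds the probability of the neighborhood by $|\mathcal H_n|e^{-2m(\delta_*-t)^2}$ for every $t<\delta_*$. Let $t\uparrow\delta_*$ slowly. ∎

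## 3. Sliding rules.

A rule applied to sequences is *sliding* if it commutes with the shift. Suppose a sliding rule makes each site send nonnegative masses to other sites. Under a stationary process, the expected mass sent by site 0 then equals the expected mass it receives. We call this the *transport identity*.

We first place markers, using the color reduction idea of Linial (1992) and the ruling sets of Awerbuch, Goldberg, Luby and Plotkin (1989). Given integers $1\le s\le p\le k\le n$, call a site $i$ of $y$ *regular* if $y_i^k\ne y_j^k$ whenever $0<|i-j|\le p$. If $i$ is not regular, then $y_i^k$ has a period $\le p$.

**LEMMA 3.1.** *There are $\lambda=O(\log n)$ and sliding rules as follows.*

(a) *Each regular site receives a color in $\{0,1\}^\lambda$, and distinct regular sites within distance $p$ have different colors. The regularity and color of $i$ depend only on $y$ on $[i-p,\,i+p+k)$.*

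(b) *Some sites are declared markers. Markers are more than $s$ apart, and every regular site is within $\lambda s$ of a marker. Whether $i$ is a marker depends only on $y$ on $[i-p-\lambda s,\,i+p+\lambda s+k)$.*

**PROOF.** Read $y_i^k$ as an integer $N_i<q^k$. For regular $i$, let $\pi$ be the least prime dividing none of the numbers $N_i-N_j$, $0<|i-j|\le p$. Their product has at most $2n^2\log_2q$ prime factors, so $\pi$ is bounded by a polynomial in $n$. The color $(\pi,\,N_i\bmod\pi)$ satisfies (a).

For (b), start with all regular sites. In round $u=1,\dots,\lambda$, delete each remaining site whose $u$th color bit is 1 and which lies within $s$ of a remaining site whose $u$th bit is 0. The final survivors are the markers. Two survivors within distance $s$ would have the same color, which is impossible. A site deleted in a round is within $s$ of a survivor of that round. The distance and dependence bounds follow. ∎

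A *gap* is an interval $[u,u')$ between consecutive markers. The next rule makes the sites of a sequence share out the unit interval. It runs many sliding minimum rules of the kind used by Schleimer, Wilkerson and Aiken (2003). Running such rules in parallel is an idea from distributed fractional coloring (Hasemann, Hirvonen, Rybicki and Suomela (2016); see also Bousquet, Esperet and Pirot (2020)).

**LEMMA 3.2.** *Let $w=\lceil n^{1/3}\rceil$ and $\ell=w^2+1$, and let $p=p_n$ be an integer with $n^{4/5}\le p\le n/20$. For large $n$ there is a sliding rule that selects disjoint "active" blocks of $\ell$ consecutive sites, and gives each site $i$ in them an interval $I_i\subset[0,1)$ and a number $\theta_i\in[1,n]$, such that:*

(a) *The word $y_{i-4p}^n$ determines whether $i$ is active. If it is, the word also determines the block of $i$ and all the intervals in that block.*

(b) *$|I_i|\le9\theta_i/p$, and $\sum\log\theta_i\le6\ell$ over each active block.*

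(c) *As $y$ varies, the active blocks meeting $[0,n)$, together with their intervals, form only $e^{o(n)}$ patterns.*

*Moreover, uniformly over stationary $\nu$:*

(d) *If $\xi$ is drawn uniformly from $I_0$, then $P(0\text{ is active},\ \xi\in E)$ is at most the Lebesgue measure of $E$.*

(e) *$P(0\text{ is not active})\le\nu^{n-14p}(\text{words with a period}\le p)+o(1)$.*

**PROOF.** Apply Lemma 3.1 with $s=\lceil n^{3/4}\rceil$ and $k=n-8p$. Note that $\ell=o(s)$ and $\lambda s=o(p)$. In each gap of length at most $2\lambda s+1$, lay down from the left as many blocks of length $\ell$ as will fit. The color of a block is that of its first site, if there is one. A block is active if all sites within $2p$ of its first site are regular.

Put $t=\lfloor p/(8\ell)\rfloor$ and number the blocks consecutively. Within distance $p$ of an active block $v$, all gaps have length at most $2\lambda s+1$, so successive blocks begin less than $2\ell$ apart. Hence the blocks $v-t+1,\dots,v+2t$ have distinct colors.

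Fix linear orders $\prec_0,\dots,\prec_{\ell-1}$ of the colors, to be chosen below. The *$j$-leader* of a block $v'$ is the block of $\prec_j$-least color among $v',\dots,v'+t-1$. The *$j$-run* of an active block $v$ is the set of blocks with the same $j$-leader as $v$. It has $g_j\le t$ members and is determined by the $3t$ colors just mentioned. Two $j$-runs are equal or disjoint.

Let $i$ be the site in position $j\in[0,\ell)$ of $v$, and let $a\in[0,g_j)$ be the rank of $v$ in its $j$-run. Set
$$I_i=\Big[\frac j\ell+\frac a{g_j\ell},\ \frac j\ell+\frac{a+1}{g_j\ell}\Big),\qquad\theta_i=t/g_j.$$
Only the regularity of sites within $2p+\ell$ of $i$, and the colors and markers within $p$ of $i$, have been used. This gives (a). A pattern in (c) is determined by the positions, colors and activity of $O(n/\ell)$ blocks. This gives (c).

The first part of (b) holds because $t\ell\ge p/9$. For the second, choose the orders independently and uniformly at random, and fix $3t$ distinct colors. Let $1\le m<t$. Unless the least color among $v,\dots,v+t+m-1$ belongs to one of the first $m$ or last $m$ of these blocks, the blocks $v,\dots,v+m$ have a common leader. Thus $P(g_j\le m)\le2m/t$, and so $E(t/g_j)^{1/2}\le2\sqrt2<3$. By independence,
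$$P\Big(\sum_j\log(t/g_j)>6\ell\Big)\le3^\ell e^{-3\ell}\le e^{-\ell}.$$
There are at most $2^{3t\lambda}=e^{o(\ell)}$ color sequences, so one choice of orders serves for all.

For (d), fix $\zeta\in[j/\ell,(j+1)/\ell)$. Let each active site $i$ with $\zeta\in I_i$ send unit mass to each of the $g_j\ell=|I_i|^{-1}$ sites in the $j$-run of its block. A run contains at most one sender, so no site receives more than 1. By the transport identity,
$$E\big[\,|I_0|^{-1};\ 0\text{ is active},\ \zeta\in I_0\big]\le1.$$
The left side is the density at $\zeta$ of the measure in (d).

For (e), suppose first that all sites of $[-3p,3p]$ are regular. Then 0 is active unless there is a marker in $(0,\ell]$, an event of probability at most $\ell/s$. If some site of $[-3p,3p]$ is not regular, then $y$ has a period $\le p$ on $[3p,k-3p)$, an interval of length $n-14p$. ∎

The last rule quantizes the sequence, so that $j$ changes of letters can produce only about $e^{Cj}$ different results. Embedding block codes in a sliding code goes back to Gray, Neuhoff and Ornstein (1975). Here the bounds must hold for every input sequence.

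**LEMMA 3.3.** *Let $0<D<1$, $\beta=\log(1+q/D)$ and $k=\lceil n^{1/2}\rceil$. There are numbers $n^{1/2}\le\omega_n=o(n)$ and, for large $n$, a sliding map $F:\Omega^{\mathbb Z}\to\Omega^{\mathbb Z}$ such that:*

(a) *$(Fy)_i$ depends only on $y$ on $[i-2k,i+2k]$.*

(b) *$y$ and $Fy$ differ in at most $Dm+2n^{1/3}$ sites of any interval of length $m$.*

(c) *For $N\le2n$, $x\in\Omega^N$ and $j\ge0$, the set $\mathcal Z_j(x)=\{(Fy)^N:N\rho_N(x,y^N)\le j\}$ has at most $e^{\beta j+\omega_n}$ elements.*

**PROOF.** For large $m$ there is a code in $\Omega^m$ such that every Hamming ball of radius $\lfloor Dm\rfloor$ contains a codeword, and every ball of radius $\lfloor Dm\rfloor+j$ contains at most $2m^2e^{\beta j}$ codewords (see the Appendix).

Apply Lemma 3.1 with $s=p=\lceil n^{1/4}\rceil$. Call a gap *short* if its length is at most $n^{1/3}$. All other gaps, and any infinite stretch without markers, are *long*. On each short gap replace $y$ by a nearest codeword, with a fixed rule for ties. Elsewhere leave $y$ unchanged. Then (a) and (b) hold.

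To describe a member of $\mathcal Z_j(x)$, first give the markers of $y$ in $[0,N]$. Give also the number of disagreements between $x$ and $y$ in each short gap contained in $[0,N)$. There are $e^{O(n^{3/4}\log n)}$ possibilities. The codewords on these gaps can then be chosen in at most $(2n)^{N/s}e^{\beta j}$ ways.

Apart from those within $n^{1/3}$ of the ends of $[0,N)$, the remaining sites lie in long gaps. At most $(2\lambda s+1)(Nn^{-1/3}+2)=o(n)$ of them are within $\lambda s$ of a marker. Give the letters of $Fy$ at these sites and at the end sites outright.

Every site still left is not regular, and $Fy=y$ there. Cover these sites, from left to right, by at most $N/k+1$ intervals $[i,i+k)$, each beginning at one of them. On each such interval $y$ has a period $\le p$. This leaves at most $(pq^p)^{N/k+1}=e^{o(n)}$ possibilities. ∎

## 4. Sequences of estimators.

We begin with the sequences of linear bias. In part (b), the simulation of a prescribed distribution from a few letters is in the manner of Knuth and Yao (1976). It is arranged so that no letter affects more than a bounded number of outputs.

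**THEOREM 4.1.** (a) *If $M_n=o(n)$, there is a single sequence which has size $\{M_n\}$ and bias $b(\delta)\le C\delta$ at every ergodic $\mu$ with $h(\mu)>0$. Here $C$ depends on $\mu$, and one may take $C=1/\delta_*$ if $\mu$ is i.i.d.*

(b) *If $M_n=O(n)$ and $\mu$ is i.i.d. with $h(\mu)>0$, there is a sequence of size $\{M_n\}$ at $\mu$ with $b(\delta)\le C\delta$.*

**PROOF.** Write $M=M_n$. We define a sliding rule whose output at site $i$ is a function $S_n$ of $y_{i-4p}^n$. Under any stationary $\nu$, the output at site 0 then has distribution $\nu^nS_n^{-1}$. We use Lemma 3.2, and inactive sites output 0.

(a) Take $p=\lceil\max\{n^{4/5},(nM)^{1/2}\}\rceil$, so that $p=o(n)$ and $\Theta=(p/M)^{1/2}\to\infty$. An active site $i$ outputs $\lfloor M\inf I_i\rfloor$.

If 0 is active, its output equals $\lfloor M\xi\rfloor$ unless $\theta_0>\Theta$, or $\xi$ exceeds a multiple of $1/M$ by at most $9\Theta/p$. The first event has probability at most $6/\log\Theta$, by Lemma 3.2(b) and the transport identity. The second has probability at most $9/\Theta$, by Lemma 3.2(d). Using Lemma 3.2(d) again,
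$$\nu^nS_n^{-1}(B)\le U_n(B)+P(0\text{ is not active})+o(1).$$
Lemma 3.2(e) and Lemma 2.1 with $a=0$ now give (2.1).

(b) Take $p=\lfloor\varepsilon n\rfloor$, where $0<\varepsilon\le1/20$ and $\varepsilon\log q<h(\mu)/4$. Since $n-14p\ge0.3n$, Lemmas 3.2(e) and 2.1 give
$$P(0\text{ is not active})\le C\delta+o(1).\tag{4.1}$$
For active $i$, let $\kappa_i$ be the distribution of $\lfloor M\xi\rfloor$ with $\xi$ uniform on $I_i$. For inactive $i$, let it be the point mass at 0. In the active case $\kappa_i$ is carried by at most $2^{e_i}$ points, where $e_i=\lceil\log_2(M|I_i|+2)\rceil$. By Lemma 3.2(b), $e_i=O(\log n)$ and $\sum e_i\le C\ell$ over each active block. We shall simulate $\kappa_i$ from the data.

Fix a letter $c$ with $0<\mu^1(c)\le1/2$, and put $\tau=1-\mu^1(c)$. For a sequence $x$, let $G_u=0$ if $x_u\ne c$. Otherwise let $G_u$ be the distance from $u$ to the next occurrence of $c$.

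Choose $d$ with $\tau^d\le1/2$. Among $d$ independent copies of $G_0$ under $\mu$, the first nonzero value exists and equals $m\ge1$ with probability $(1-\tau^d)(1-\tau)\tau^{m-1}$. As $\tau\ge1/2$, each of these numbers is at most the sum of the later ones. Their subsums therefore fill $[0,1-\tau^d]\supset[0,1/2]$. Allowing complements, $d$ copies define an event of any prescribed probability. By successive bisection, any distribution on $2^e$ points is the distribution of a function of $de$ copies. Fix one such function for each distribution and each $e$.

We apply these functions to the truncated variables $G'_u=\min(G_u,w)$. Each $G'_u$ depends only on $x_u^w$. Changing one letter changes at most two of the $G'_u$: the one at that site, and the one at the preceding occurrence of $c$.

In an active block with first site $u_0$, site $i$ requests $de_i$ variables. Number the requests $m=0,1,\dots$, site by site, and serve request $m$ with $G'_u$, where $u=u_0+(mw\bmod\ell)$. Since $w$ and $\ell$ are coprime, each $G'_u$ serves a bounded number of requests. One site makes $O(\log n)$ consecutive requests. They are therefore served at places at least $w$ apart, by variables that are independent under $\mu$.

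For a pattern $\sigma$ as in Lemma 3.2(c), and $0\le i<n$, let $f_i(\sigma,x)$ be the resulting value at $i$ when the variables are read from $x$. The output of our rule on $y$ is $f_i(\sigma(y),y)$, where $\sigma(y)$ is the pattern of $y$. By Lemma 3.2(a), it is a function of $y^n_{i-4p}$. Put
$$\Phi_\sigma(x)=\sum_{i=0}^{n-1}\{1_B(f_i(\sigma,x))-\kappa_i(B)\}.$$
For fixed $\sigma$, this depends only on the letters in a fixed interval of length at most $2n$. It changes by at most $C$ when one letter changes. Its mean under $\mu$ is $o(n)$, because truncation changes the distribution of $f_i$ by at most $de_i\tau^w$. There are $e^{o(n)}$ patterns, so McDiarmid's inequality gives $E_\mu\max_\sigma\Phi_\sigma\le o(n)$, uniformly in $B$.

For an optimal pair process it follows that
$$E\Phi_{\sigma(Y)}(Y)\le E\max_\sigma\Phi_\sigma(X)+2Cn\delta\le2Cn\delta+o(n).$$
By stationarity, the left side is $n\{\nu^nS_n^{-1}(B)-E\kappa_0(B)\}$. By Lemma 3.2(d) and (4.1), $E\kappa_0(B)\le U_n(B)+C\delta+o(1)$. This proves (2.1). ∎

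For larger sizes we apply a random function to the quantized sample.

**LEMMA 4.1.** *Let $Q$ be a measure of mass at most 1 on a finite set. To each point $z$ attach a set $W(z)$ of at most $L$ words, and suppose that $Q\{z:w\in W(z)\}\le\kappa$ for every word $w$. Let the values $H(w)$ be independent, each with the uniform distribution $U$ on $M$ points, and put*
$$\Delta_B(z)=L^{-1}\sum_{w\in W(z)}\{1_B(H(w))-U(B)\}.$$
*Let $\varepsilon>0$ and let $J\ge M$ be an integer. Then, with probability at least $1-(2/3)^J$,*
$$Q\{\Delta_B\ge\varepsilon\}\le3(e^{-2\varepsilon^2L}+JL\kappa),\qquad\text{all }B.$$

**PROOF.** Fix $B$ and points $z_1,\dots,z_J$. Call $z_i$ *fresh* if $W(z_i)$ is disjoint from all earlier $W(z_{i'})$. The events $\Delta_B(z_i)\ge\varepsilon$ for fresh $z_i$ are independent. By Hoeffding's inequality, each has probability at most $e^{-2\varepsilon^2L}$. Given the earlier points, the choices of $z_i$ that are not fresh have mass at most $JL\kappa$. Summing over $z_J,\dots,z_1$ in turn gives
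$$E\big[Q\{\Delta_B\ge\varepsilon\}^J\big]\le(e^{-2\varepsilon^2L}+JL\kappa)^J.$$
Apply Markov's inequality and sum over the $2^M$ sets $B$. ∎

**THEOREM 4.2.** *Let $\mu$ be ergodic, and suppose $R=\limsup n^{-1}\log M_n<h(\mu)$. Then there is a sequence of size $\{M_n\}$ at $\mu$ with $b(\delta)\le C\delta^{1/2}$.*

**PROOF.** Choose $\eta,D>0$ with $R+3\eta+r(D)<h(\mu)$, and take $F$ from Lemma 3.3. Put
$$m=n-4k,\qquad L=\lfloor\eta n/\log q\rfloor,\qquad N=m+L-1,\qquad\kappa=e^{-(R+3\eta)n}.$$
The estimator will be $S_n(y^n)=H((Fy)_{2k}^m)$ for a suitable $H:\Omega^m\to\{0,\dots,M_n-1\}$.

For $0\le j\le N$, define a measure of mass at most 1 on $\Omega^N$ by
$$Q_j(z)=e^{-\beta j-\omega_n}\,\mu^N\{x:z\in\mathcal Z_j(x)\}.$$
Call $w\in\Omega^m$ *heavy* if it has a period less than $L$, or if $Q_j\{z:w\text{ occurs in }z\}>\kappa$ for some $j$. There are at most $Lq^L+(N+1)L/\kappa$ heavy words. Let $W(z)$ be the set of words $z_i^m$, $0\le i<L$, that are not heavy. Each of them occurs only once in $z$, since a word occurring twice has a period less than $L$.

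Apply Lemma 4.1 to each $Q_j$, with $J=\max(M_n,n)$ and
$$\varepsilon_j^2=(\beta j+2\omega_n)/(2L).$$
For large $n$ we have $JL\kappa\le e^{-\eta n}$ and $(N+1)(2/3)^J<1$. Hence there is an $H$ such that
$$Q_j\{\Delta_B\ge\varepsilon_j\}\le3(e^{-\beta j-2\omega_n}+e^{-\eta n}),\qquad\text{all }j,\ B.$$
If $\beta j+2\omega_n\le\eta n$, this implies
$$\mu^N\{x:\Delta_B(z)\ge\varepsilon_j\text{ for some }z\in\mathcal Z_j(x)\}\le6e^{-\omega_n}.\tag{4.2}$$
For the other $j$ we have $\varepsilon_j^2>(\log q)/2>1/4$, so that $\Delta_B\le1\le2\varepsilon_j$.

Now let $(X,Y)$ be an optimal pair process, put $Z=FY$, and take $j=N\rho_N(X^N,Y^N)$. Then $Z^N\in\mathcal Z_j(X^N)$ and $Ej\le N\delta$. Summing (4.2) over $j$ shows that $\Delta_B(Z^N)\le2\varepsilon_j$ outside an event of probability at most $6(N+1)e^{-\omega_n}=o(1)$. By Jensen's inequality,
$$E\Delta_B(Z^N)\le2\{(\beta N\delta+2\omega_n)/(2L)\}^{1/2}+o(1)\le C\delta^{1/2}+o(1).$$
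Averaging over the $L$ positions and using stationarity,
$$\nu^nS_n^{-1}(B)-U_n(B)\le E\Delta_B(Z^N)+P(Z^m\text{ is heavy}).$$
If $Z^m$ is heavy, then Lemma 3.3(b) places $Y^m$ in a fixed set of at most $e^{(R+3\eta+r(D))m+o(m)}$ words. By Lemma 2.1, the last probability is at most $C\delta+o(1)$. This proves (2.1). ∎

## 5. Robust sequences.

We now show that these orders of bias cannot be improved. Two of the bounds come from simple contaminations.

**LEMMA 5.1.** *Let $\mu$ be ergodic with $h=h(\mu)>0$, and let $\{S_n\}$ have size $\{M_n\}$ at $\mu$.*

(a) *If $\mu$ is i.i.d., then $b(\delta)\ge\min(1,\delta/\delta_*)\limsup(1-1/M_n)$.*

(b) *If $\limsup n^{-1}\log M_n\ge h$, then $b(\delta)=1$ for all $\delta>0$.*

**PROOF.** (a) With probability $t=\min(1,\delta/\delta_*)$, replace the whole sequence by repetitions of a most likely letter. This moves $\mu$ by at most $\delta$. It moves the distribution of $S_n$ by at least $t(1-1/M_n)-o(1)$.

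(b) Choose $\varepsilon>0$ with $(h+\varepsilon)(1-\delta)<h$. Overwrite the sites $V+[0,\lfloor\delta n\rfloor)+n\mathbb Z$ with a fixed letter, where $V$ is uniform on $[0,n)$ and independent of the process. The result $\nu$ is stationary and within $\delta$ of $\mu$. Given $V$, the untouched sites of $[0,n)$ form at most two intervals.

By the Shannon–McMillan theorem, for every $m$ some set of at most $C_\varepsilon e^{(h+\varepsilon)m}$ words has $\mu^m$-probability at least $1-\varepsilon$. So $\nu^n$ gives probability at least $1-2\varepsilon$ to a set of $O(ne^{(h+\varepsilon)(1-\delta)n})$ words. Along a subsequence this number is $o(M_n)$, and hence $b(\delta)\ge1-2\varepsilon$. Let $\varepsilon\to0$. ∎

For the square root bound we contaminate blocks much longer than the sample. Let $K\geq 1$ be an integer, and put $N=Kn$ and $L=N-n+1$. For $x\in\Omega^N$, let $v_x$ be the sample distribution of the $L$ values $S_n(x_i^n)$, $0\le i<L$. Put $\bar v=\mu^nS_n^{-1}$, which is the mean of $v_x$ under $\mu^N$.

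**LEMMA 5.2.** *Let $\mu$ be i.i.d. If $X,Y$ are random $N$-tuples with $X\sim\mu^N$ and $E\rho_N(X,Y)\le\delta$, then $\|Ev_Y-\bar v\|\le b_n(\delta)+1/K$.*

**PROOF.** Concatenate independent copies of $(X,Y)$, and shift by an independent amount uniform on $[0,N)$. This is a stationary pair process. Its first coordinate is $\mu$, so its second coordinate $\nu$ is within $\delta$ of $\mu$. The sample falls inside one copy with probability $L/N\ge1-1/K$. Given this, $S_n$ has distribution $Ev_Y$. ∎

**LEMMA 5.3.** *Let $v_1,\dots,v_J$ be probability vectors on a finite set, with entries that are multiples of $1/L$. Suppose $\sum_z|v_a(z)-v_{a'}(z)|\ge\eta$ for $a\ne a'$. Then, for independent fair signs $\phi_z$,*
$$E\max_a\langle\phi,v_a\rangle\ge c_0\min\{(\eta L^{-1}\log J)^{1/2},\ \eta\}.$$

**PROOF.** The indicators of the sets $T_a=\{(z,i):1\le i\le Lv_a(z)\}$ have mutual Euclidean distances at least $(\eta L)^{1/2}$. Let $\chi_{z,i}$ be further independent fair signs. The products $\phi_z\chi_{z,i}$ are again independent fair signs, so fact (iii) gives
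$$E\max_a\sum_{(z,i)\in T_a}\phi_z\chi_{z,i}\ge c_0\min\{(\eta L\log J)^{1/2},\ \eta L\}.$$
Condition on $\chi$, and apply fact (iv) to the linear interpolations of $\psi_z(m)=\sum_{i\le m}\chi_{z,i}$. It shows that the left side is at most $L\,E\max_a\langle\phi,v_a\rangle$. ∎

The next theorem applies to every sequence of discrete estimators, whether or not it is asymptotically uniform.

**THEOREM 5.1.** *Let $\mu$ be i.i.d. on a finite alphabet, and let $S_n:\Omega^n\to\Lambda$ be arbitrary. At least one of the following holds.*

(i) *There is a $c>0$ such that $b(\delta)\ge c\,\delta^{1/2}$ for $0<\delta\le1$.*

(ii) *For every $\varepsilon>0$ there is a $C$ such that, for every $n$, some set of at most $Cn$ values has probability at least $1-\varepsilon$ under $\mu^nS_n^{-1}$.*

**COMMENTS.** If the sequence is robust and (ii) fails, we show that a typical block has $e^{c\delta N}$ perturbations of size $2\delta$ whose sample distributions are well separated. Choosing the best of these for a random test then gains order $\delta^{1/2}$. The separation is proved by attaching short fingerprints to blocks, a device suggested by the method of Kleitman and Winston (1982).

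**PROOF.** Discard the letters of probability zero. Suppose (ii) fails for some $\varepsilon\in(0,1)$. At most $Cn$ values can have probability $1/(Cn)$ or more. Hence, along a subsequence of $n$ tending to infinity, there are sets $A=A_n$ of values with
$$\bar v(A)\ge\varepsilon,\qquad n\max_{z\in A}\bar v(z)\to0.\tag{5.1}$$
We work with large $n$ in this subsequence.

If $b(\delta)\ge\varepsilon/10$ for all $\delta>0$, then (i) holds. Otherwise fix $0<\delta_0\le1/2$ with $b(\delta_0)<\varepsilon/10$, and put $u=2\delta_0^2$. Fix $0<\delta\le1/2$ and an integer $K\ge10/\varepsilon$. Put $\gamma=c_1u\delta$, so that $\gamma\le\min(u,\delta)$.

*Step 1: concentration.* For every $B\subset\Lambda$,
$$\mu^N\{x:v_x(B)\ge\bar v(B)+\varepsilon/5\}<e^{-uN}.\tag{5.2}$$
Otherwise, fact (i) couples $\mu^N$ to its conditioning on this set with $E\rho_N\le\delta_0$. Lemma 5.2 then gives $\varepsilon/5\le b_n(\delta_0)+1/K<\varepsilon/5$, which is absurd.

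*Step 2: separation.* Define the overlap
$$O(x,y)=\sum_{z\in A}\min\{v_x(z),v_y(z)\}.$$
For $Y,Y'$ as in fact (ii), we claim that
$$P\{O(Y,Y')\ge\varepsilon/2\}\le e^{-\gamma N/2}.\tag{5.3}$$

Choose $\theta\in(0,1)$, independent of $n$, with $u\log(4/\varepsilon)\le(\gamma/4)\log(1/\theta)$. Put $k=\lceil uN/\log(1/\theta)\rceil$. For a string $\sigma=(z_1,\dots,z_j)$ of elements of $A$, possibly empty, set
$$w_\sigma(x)=\prod_{i\le j}v_x(z_i),\qquad G_\sigma=\{x:w_\sigma(x)>0\},$$
$$B_\sigma=\{z\in A:\mu^N(G_{\sigma z})>\theta\mu^N(G_\sigma)\},\qquad E_\sigma=\{x:v_x(B_\sigma)\ge\varepsilon/4\}.$$
Each $v_x$ has at most $N$ atoms, so $|B_\sigma|\le N/\theta$. By (5.1), $\bar v(B_\sigma)\le\varepsilon/20$ for all $\sigma$ once $n$ is large. Hence $\mu^N(E_\sigma)<e^{-uN}$ by (5.2).

Call $\sigma$ *admissible* if $j\le k$ and $z_i\notin B_{(z_1,\dots,z_{i-1})}$ for each $i\le j$. In that case $\mu^N(G_\sigma)\le\theta^j$. For admissible $\sigma$, put $f_\sigma=w_\sigma1_{E_\sigma}$ if $j<k$, and $f_\sigma=w_\sigma$ if $j=k$. Each $f_\sigma$ vanishes outside a set of measure at most $e^{-uN}$, and $\sum_\sigma f_\sigma\le k+1$. Apply fact (ii) to the sets $\{f_\sigma>t\}$, integrate over $t>0$, and sum over $\sigma$. This yields
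$$E\sum_\sigma\min\{f_\sigma(Y),f_\sigma(Y')\}\le(k+1)e^{-\gamma N}.\tag{5.4}$$

Now fix $x,y$ with $O(x,y)\ge\varepsilon/2$. Write $m(z)=\min\{v_x(z),v_y(z)\}$ and $m_\sigma=\prod_{i\le j}m(z_i)$. We show by downward induction on $j$ that every admissible $\sigma$ of length $j$ satisfies
$$\sum_{\sigma'}\min\{f_{\sigma'}(x),f_{\sigma'}(y)\}\ge(\varepsilon/4)^{k-j}m_\sigma,\tag{5.5}$$
where $\sigma'$ runs over the admissible strings beginning with $\sigma$. If $j=k$, or if both $x$ and $y$ lie in $E_\sigma$, the term $\sigma'=\sigma$ is already at least $m_\sigma$. Otherwise $\sum_{z\in B_\sigma}m(z)<\varepsilon/4$, so that $\sum_{z\in A\setminus B_\sigma}m(z)\ge\varepsilon/4$. Summing the induction hypothesis for $\sigma z$ over $z\in A\setminus B_\sigma$ gives (5.5).

Take $\sigma$ empty in (5.5) and compare with (5.4). The probability in (5.3) is at most $(4/\varepsilon)^k(k+1)e^{-\gamma N}$. By the choice of $\theta$, this is at most $e^{-\gamma N/2}$ for large $n$.

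*Step 3: the contamination.* Let $J=\lceil e^{\gamma N/5}\rceil$, and let $Y_1,\dots,Y_J$ be conditionally independent $\delta$-resamplings of $X\sim\mu^N$. Let $\mathcal E$ be the event that, for all $a$ and all $a'\ne a$,
$$\rho_N(X,Y_a)\le2\delta,\qquad v_{Y_a}(A)\ge4\varepsilon/5,\qquad O(Y_a,Y_{a'})<\varepsilon/2.$$
By Chernoff's bound, (5.2) for the complement of $A$, and (5.3),
$$1-P(\mathcal E)\le Je^{-\delta N/3}+Je^{-uN}+J^2e^{-\gamma N/2}\le1/2.$$
On $\mathcal E$, the vectors $v_{Y_a}$ satisfy the hypothesis of Lemma 5.3 with $\eta=\varepsilon/2$. For signs $\phi$ independent of everything else, therefore,
$$E_\phi\max_a\langle\phi,v_{Y_a}\rangle\ge c_0\varepsilon\gamma^{1/2}/4\qquad\text{on }\mathcal E.$$

Let $Y^\phi$ be a maximizing $Y_a$ on $\mathcal E$, and let $Y^\phi=X$ off $\mathcal E$. Since $E_\phi\langle\phi,v_x\rangle=0$ for each $x$, there is a fixed choice of $\phi$ for which
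$$E\langle\phi,\ v_{Y^\phi}-v_X\rangle\ge c_0\varepsilon\gamma^{1/2}/8.$$
Always $\rho_N(X,Y^\phi)\le2\delta$. By Lemma 5.2, the left side is at most $2\{b_n(2\delta)+1/K\}$. Let $n\to\infty$ along the subsequence, and then $K\to\infty$. As $\gamma$ does not depend on $K$, we obtain
$$b(2\delta)\ge c_0\varepsilon(c_1u\delta)^{1/2}/16,$$
which proves (i). ∎

We can now state the main result.

**THEOREM 5.2.** *Let $\mu$ be i.i.d. on a finite alphabet with entropy $h>0$. Let $M_n\ge2$ be integers, and put $R=\limsup n^{-1}\log M_n$. Among sequences of size $\{M_n\}$ at $\mu$, the following hold for $0<\delta\le1$.*

(i) *If $M_n/n$ is bounded, some sequence has $b(\delta)\le C\delta$, and every sequence has $b(\delta)\ge\delta/2$.*

(ii) *If $M_n/n$ is unbounded and $R<h$, some sequence has $b(\delta)\le C\delta^{1/2}$, and every sequence has $b(\delta)\ge c\,\delta^{1/2}$, with $c>0$ depending on the sequence.*

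(iii) *If $R\ge h$, every sequence has $b(\delta)=1$.*

*In particular, a robust sequence of size $\{M_n\}$ exists if and only if $R<h$.*

**PROOF.** Part (i) follows from Theorem 4.1(b) and Lemma 5.1(a). In part (ii) the upper bound is Theorem 4.2. For the lower bound, a set of at most $Cn$ values has probability at most $Cn/M_n+o(1)$, which tends to 0 along a subsequence. So the second alternative of Theorem 5.1 fails. Part (iii) is Lemma 5.1(b). ∎

Theorem 4.1(a) and Lemma 5.1(a) together also give an exact result.

**COROLLARY 5.1.** *Let $M_n\to\infty$ and $M_n=o(n)$. At every nonconstant i.i.d. process on $\Omega$, the least bias of a sequence of size $\{M_n\}$ is*
$$b(\delta)=\min(1,\ \delta/\delta_*).$$
*One sequence attains it for all $\delta$ and all such processes simultaneously.*

## 6. Discussion and applications.

Suppose a $p$-value or a random seed with $m_n$ binary digits is computed from $n$ nominally fair coin tosses. Its distribution is to remain nearly uniform, in total variation, under stationary contamination. If $m_n\to\infty$ and $\log_2n-m_n\to\infty$, the best possible bias is exactly $\min(1,2\delta)$, whatever the number of digits in this range. A linear bound survives up to $\log_2n+O(1)$ digits. Any unbounded excess over $\log_2n$ raises the bias to order $\delta^{1/2}$. Once that price is paid, $0.99n$ digits can be had with the same order of bias.

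All the sequences constructed here are robust, yet none converges in probability to a constant. By Lemma 5.2 of Papantoni-Kazakos and Gray (1979), none satisfies their continuity condition.

By Theorem 4.2 and Lemma 5.1(b), the criterion $R<h(\mu)$ for the existence of a robust sequence holds at every ergodic process of positive entropy on a finite alphabet. The location of the threshold at $M_n\asymp n$ has been proved only for i.i.d. $\mu$, since independence is used in Theorems 4.1(b) and 5.1. We have not determined the best constants outside the range of Corollary 5.1. The constructions rest on random choices, and we make no claim about their computational cost.

## APPENDIX

*Derivation of fact* (ii). Let $\alpha$ be the least positive letter probability, and let $Tf(x)$ be the mean of $f$ over a $\delta$-resampling of $x$. The general hypercontractivity theorem (O'Donnell (2014), Chapter 10) states that $\|Tf\|_2\le\|f\|_{a/(a-1)}$ whenever $a>2$ and
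$$1-\delta\le(a-1)^{-1/2}\alpha^{1/2-1/a}.$$
Take $a=2+s$ with $s=\delta/(1+\log(1/\alpha))\le1$. The right side is at least $\exp\{-s/2-(s/4)\log(1/\alpha)\}\ge e^{-\delta}$, so the condition holds. Hence
$$P(Y\in G,\ Y'\in G)=\|T1_G\|_2^2\le\mu^N(G)^{1+s/(2+s)}\le\mu^N(G)^{1+s/3}.$$

*The codes in Lemma 3.3.* This is the usual random coding argument. Let $V(i)$ be the size of a Hamming ball of radius $i$ in $\Omega^m$, and let $d=\lfloor Dm\rfloor$. For $i\ge d$,
$$V(i+1)/V(i)\le1+qm/(i+1)\le e^\beta.$$
For large $m$ we have $V(d)\ge m^2$. Include each word in the code independently with probability $m^2/V(d)$. A given ball of radius $d$ misses the code with probability at most $e^{-m^2}$. The number of codewords in a ball of radius $d+j$ has mean between $m^2$ and $m^2e^{\beta j}$, and exceeds twice its mean with probability at most $e^{-m^2/3}$. There are at most $(m+1)q^m$ balls, so the required code exists for large $m$.
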